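# Perturbation Analysis of Gibbs Samplers without Decay of Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large can the per-step error of an approximate Gibbs sampler on $n$ variables be before its stationary distribution becomes inaccurate? Lin, Liu and Smith showed that errors slightly below $n^{-1/2}$ are tolerable when the target has exponentially decaying correlations. Later work reached $o(n^{-1/2})$ under an entropy inequality that forces rapid mixing. We show that only those correlations that are invisible in the data need to decay, and that on lattices a polynomial rate is enough. In particular, for a hidden field observed through an identifiable channel, local errors of size $o(n^{-1/2})$ are tolerable for *every* prior, graph and temperature, with high probability over data drawn from the model. This covers posteriors whose Gibbs samplers have exponential mixing time. We also prove a matching lower bound for every bounded-degree model.

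## 1 Introduction

A perturbation bound controls the distance between the stationary measures $\mu,\nu$ of two kernels $Q,K$ by the distance $\epsilon$ between the kernels. Generic bounds [14, 17] need $\epsilon$ to be small compared to the inverse mixing time. For a Gibbs sampler on $n$ variables, this means $\epsilon\ll n^{-1}$ at best. Theorem 4.1 of Lin, Liu and Smith [12] allows $\epsilon$ up to $n^{-1/2}/\mathrm{polylog}(n)$, provided that $\mu,\nu$ share a sequential factorization, correlations under $\mu$ decay exponentially, and a local perturbation bound is available.

We strengthen that theorem in two steps. Our Theorem 4.1 gives the Hellinger bound
$$d_H(\mu,\nu)\lesssim \sqrt n\,\epsilon \tag{1.1}$$
with no logarithmic loss, no sequential factorization and no assumed local perturbation bound. Its decay assumption is much weaker: a distant boundary may influence the variables strongly, as long as this influence can be estimated from nearby data. Theorem 4.2 shows that if every variable is observed through an identifiable channel, then (1.1) needs no decay assumption at all. For reversible samplers it needs no bound on degrees either. Theorem 4.3 shows that (1.1) has the correct order for each bounded-degree model.

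The motivating application, as in [12], is approximate Markov chain Monte Carlo (MCMC) for the posterior of a hidden Markov random field. Smoothing priors are often strongly coupled, so decay of correlations may be false or hard to check. Our condition can be checked from the observation model of a single vertex.

### 1.1 Relationship to Earlier Work

For a factorization into $\Gamma$ pieces, the argument of [12] gives
$$d_H(\mu,\nu)\lesssim \sqrt\Gamma\,\inf_{r}\big(e^{-mr}+f_0(r)\,\epsilon\big). \tag{1.2}$$
Here $m$ is the rate of decay of correlations, and $f_0$ is the increasing function in the assumed local bound. We compare with (1.2) because the last step of the proof in [12] takes $r/\log\Gamma$ arbitrarily small, whereas the first term requires $r\ge(\log\Gamma)/(2m)$.

The closest later work is by Lin, Smith and Zhao [13]. Their Theorem 3.1 gives the rate (1.1) for local changes to the factors, assuming approximate tensorization of entropy. Their Theorem 3.2 assumes a block version of that inequality and needs no structure on $\nu$. A related bound for Ising models, under a modified log-Sobolev inequality, appears in [5]. All of these hypotheses imply rapid mixing, and their constants are exponentially large in Example 3.2 below. We keep a structural assumption on $\nu$ and remove the mixing assumption. Example 3.3 shows that one cannot remove both. Lower bounds in terms of the largest change in a parameter are given in [9], while ours adds up the squared changes.

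Several ideas in the proofs come from elsewhere.

- El Alaoui and Montanari [7] bound a posterior covariance by the error of an unbiased estimator, reproving a result of Eldan [8]. Example 3.1 is the same argument.
- Observability is used in place of ergodicity in the theory of filter stability [4, 18].
- Exchanging the truth with a posterior sample is the Nishimori identity [15].
- Lemma 4.2 combines a multiscale decomposition, as in [2], with a colouring argument, as in [10].
- Decoupling by polynomial interpolation appears in [16].
- Inequality (4.5) is a form of the Donsker–Varadhan entropy bound [6].

**Our main conclusion** is that the square-root tolerance of a posterior does not depend on fast mixing. **A question we do not settle** is what happens to slowly mixing posteriors under local, non-reversible errors whose stationary measure has no local form.

### 1.2 Guide to the Paper

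Section 2 sets notation. Section 3 explains the mechanism and its limits through examples, whose details are in the appendix. Section 4 contains the main results and their proofs. Section 5 applies them to pseudo-marginal algorithms.

## 2 Notation

### 2.1 Probability Notation

For distributions on a finite set, write
$$d_H^2(\mu,\nu)=\sum_x\big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\big)^2,\qquad \mathcal R(\nu\|\mu)=\log\sum_x\frac{\nu(x)^2}{\mu(x)}.$$
It is standard that $d_H^2$ is jointly convex and that $d_{TV}^2\le d_H^2\le \mathrm{KL}(\nu\|\mu)\le\mathcal R(\nu\|\mu)$.

For a centred random variable $X$ on a finite probability space, let $\|X\|_{sg}$ be the least $s\ge0$ such that $\mathbb Ee^{tX}\le e^{t^2s^2/2}$ for all real $t$. This is a norm, with the triangle inequality following from Hölder's inequality. We use two facts about it.

First, suppose that conditionally on some $\sigma$-field, the variables $X_i$ are independent and centred, $X_i$ lies in an interval of length $2c_i$, and $\sum c_i^2\le s^2$. Then Hoeffding's lemma gives
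$$\Big\|\sum_i X_i\Big\|_{sg}\le s. \tag{2.1}$$
Second, if $\|X\|_{sg}\le s$ and $\gamma$ is an independent standard normal variable, then
$$\mathbb Ee^{X^2/(4s^2)}=\mathbb Ee^{\gamma X/(\sqrt2 s)}\le \mathbb Ee^{\gamma^2/4}=\sqrt2. \tag{2.2}$$

### 2.2 Polynomial Inequalities

Let $\Phi$ be a polynomial of degree at most $k$ with coefficients in a real normed space. Then
$$\|\Phi'(0)\|\le 2k^2\max_{[0,1]}\|\Phi\|, \tag{2.3}$$
$$\|\Phi(x)\|\le(2x)^k\max_{[-1,1]}\|\Phi\|\qquad(x\ge1). \tag{2.4}$$
For real coefficients these are the inequalities of Markov and Chebyshev [3, Section 5.1]. The general case follows by applying a linear functional of norm one.

### 2.3 Notation for Hidden Fields and Gibbs Samplers

Let $|V|=n$, $q\ge2$ and $\Omega=[q]^V$. As in [12, Section 5], a hidden configuration $\sigma$ is drawn from a prior $f$ on $\Omega$. Given $\sigma$, the observations $Z_v\sim p_v(\cdot\,|\,\sigma_v)$ are independent and take values in finite sets $\mathcal Z_v$. We take $f$ and the $p_v$ to be positive, and $\mathbb P,\mathbb E$ refer to this joint law. The posterior is
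$$\mu_z(\sigma)\propto f(\sigma)\prod_v p_v(z_v|\sigma_v).$$
We allow $|\mathcal Z_v|=1$. When this holds for all $v$, there are no data and $\mu_z=f$ is an arbitrary fixed target, as in [12, Section 4].

Write $\xi_v=(\sigma_v,z_v)$, and let $\xi^{v\to(s,y)}$ be $\xi$ with its entry at $v$ replaced by $(s,y)$. Given a graph $G$ on $V$, let $B_r(A)$ be the set of vertices at distance less than $r$ from $A$. We say that $f$ is *Markov on $G$* if it is a product of factors supported on cliques of $G$. The law of $\xi$ then has the same property.

Let $Q_z$ be the random-scan Gibbs sampler for $\mu_z$. Let $b>0$ be a lower bound on all the single-site conditional probabilities of all the $\mu_z$. Writing $\sigma\sim\eta$ when the two configurations differ at exactly one vertex, we have $Q_z(\sigma,\eta)\ge b/n$ for $\sigma\sim\eta$.

Fix nonempty *blocks* $A_1,\dots,A_\Gamma\subset V$, each of size at most $k$.

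**Definition 2.1.** A *perturbed Gibbs sampler* is a family of kernels $K_z$ on $\Omega\times\mathbb A$, with $\mathbb A$ a Polish space, such that:

1. Each step changes at most one coordinate of $\sigma$.
2. $K_z$ has a stationary law $\hat\nu_z$ whose marginal on $\Omega$ is
$$\nu_z(\sigma)\propto\mu_z(\sigma)e^{H(\sigma,z)},\qquad H(\sigma,z)=\sum_{j=1}^\Gamma h_j(\sigma_{A_j},z_{A_j}). \tag{2.5}$$

The functions $h_j$ are not assumed to be small. The averaged kernel
$$\bar K_z(\sigma,\eta)=\int K_z\big((\sigma,a),\{\eta\}\times\mathbb A\big)\,\hat\nu_z(da\,|\,\sigma)$$
preserves $\nu_z$, and it is reversible whenever $K_z$ is. We measure the perturbation by
$$\epsilon=\max_{z,\sigma}d_H\big(Q_z(\sigma,\cdot),\bar K_z(\sigma,\cdot)\big).$$
By convexity, this is at most the corresponding supremum over the auxiliary variable $a$, which is what [12] uses. We also set
$$\|H\|_*^2=\max_\xi\sum_{v\in V}\ \max_{s,s',y}\big|H(\xi^{v\to(s,y)})-H(\xi^{v\to(s',y)})\big|^2.$$

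**Definition 2.2.** A vertex $v$ is *$\kappa$-observable* if there are functions $g_{v,s}:\mathcal Z_v\to\mathbb R$, $s\in[q]$, with
$$\sum_y g_{v,s}(y)\,p_v(y|s')=\mathbf 1_{\{s=s'\}},\qquad \max_y\sum_s|g_{v,s}(y)|\le\kappa.$$

Necessarily $\kappa\ge1$. A finite $\kappa$ exists exactly when the channel is identifiable, meaning that the laws $p_v(\cdot|s)$ are linearly independent. For $q=2$, this only requires the two laws to be different.

## 3 Intuition and Examples

In the *binary channel*, $\sigma_v\in\{\pm1\}$ is observed after being flipped with probability $\delta\in(0,\frac12)$. Put $\rho=1-2\delta$. The functions $g_{v,\pm}(y)=\frac12(1\pm y/\rho)$ show that this channel is $\rho^{-1}$-observable.

**Example 3.1.** Let $H=t\sum_v\sigma_v$. To first order in $t$, the distance $d_H(\mu_z,\nu_z)$ is half the posterior standard deviation of $H$. Under a low-temperature prior, $\sum\sigma_v$ can have variance of order $n^2$. However, $\rho^{-1}\sum Z_v$ estimates $\sum\sigma_v$ with mean squared error at most $n/\rho^2$, whatever $\sigma$ is. Hence
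$$\mathbb E\,\mathrm{Var}(H\,|\,Z)\le t^2n/\rho^2$$
for every prior.

The proofs extend this calculation from variances to exponential moments, and from linear functions to nonlinear, data-dependent ones. The next example shows that the effect does not come from the data speeding up the chain.

**Example 3.2.** Take a sequence of bounded-degree expanders with $n$ even, so that every bisection cuts at least $\gamma n/2$ edges for a fixed $\gamma>0$. Use the Ising prior $f(\sigma)\propto\exp(\beta\sum_{\{u,v\}\in E}\sigma_u\sigma_v)$ and the binary channel. Fix $\beta$ so large that
$$c=\beta\gamma-\tfrac12\log\tfrac{1-\delta}{\delta}-\log2>0.$$
For every $z$, the relaxation time of $Q_z$ is at least $e^{cn}/2$. Any bound that grows like a power of the relaxation time therefore needs exponentially small errors. On the other hand, $b$ and $\kappa$ do not depend on $n$, and our results allow errors of size $o(n^{-1/2})$.

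**Example 3.3.** In each of the following cases there are a prior and a reversible perturbed Gibbs sampler, with disjoint blocks and with $b$ bounded below, for which $d_H(\mu_z,\nu_z)$ stays bounded away from zero.

1. *Observability is needed.* The channel is any fixed non-identifiable channel, $k=1$, $\epsilon=O(n^{-1})$, and $z$ is typical.
2. *Structure on $\nu$ is needed.* The channel is binary, $k=O(\log n)$, $\epsilon=O(n^{-1}\log n)$, and $z$ is typical.
3. *Some data sets must be excluded.* The channel is binary, $k=1$, $\epsilon=O(n^{-1})$, and $\sum_v z_v=0$.

## 4 General Results

Fix a perturbed Gibbs sampler. Our first theorem uses two assumptions.

**Assumption 4.1 (Sparse Errors).** Each vertex belongs to at most $D$ blocks.

**Assumption 4.2 (Decay of Unobserved Correlations).** The prior is Markov on a graph $G$. There are an integer $R\ge1$, a constant $\kappa\geq 1$ and a function $\psi$ with the following property. For each $j$ there are functions $g_{j,\tau}$ of $z_{B_R(A_j)}$, indexed by $\tau\in[q]^{A_j}$, such that $\sum_\tau|g_{j,\tau}|\le\kappa$ and
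$$\sum_\tau\Big|\mathbb E\big[\mathbf 1_{\{\sigma_{A_j}=\tau\}}-g_{j,\tau}(Z)\ \big|\ \sigma_{V\setminus B_r(A_j)}\big]\Big|\le\psi(r)$$
for all integers $r\ge R$ and all boundary configurations.

Let $N(r)=\max_j\#\{i: d(A_i,A_j)<2r\}$, where $d$ is graph distance, and let $N(\infty)=\Gamma$. Define
$$\Lambda=\inf\Big\{(1+\kappa)\sqrt{N(r_0)}+\sum_{l=1}^L\psi(r_{l-1})\sqrt{N(r_l)}\Big\}. \tag{4.1}$$
The infimum is over $L\ge1$ and integers $R\le r_0<\dots<r_{L-1}$, with $r_L=\infty$.

Three comments help to interpret these conditions.

1. *The setting of [12].* Suppose there are no data, and let the blocks be the sets $S_j\cup\Pi_j$ of [12]. A common factorization of $\mu$ and $\nu$ implies (2.5). The decay assumption of [12] implies the inequality in Assumption 4.2, with $g_{j,\tau}=\mu(\sigma_{A_j}=\tau)$, $R=\kappa=1$ and $\psi(r)=2C_1e^{-mr}$.

2. *The size of $\Lambda$.* If $\psi(r)\lesssim e^{-mr}$ and $N(r)\lesssim e^{ar}$ with $a<2m$, then $\Lambda$ is bounded independently of $n$: take $r_l=R+l$ and let $L\to\infty$. If $N(r)\lesssim r^d$, as for sparse local blocks in $\mathbb Z^d$, then $\psi(r)\lesssim r^{-a}$ with $a>d/2$ is enough: take $r_l=2^lR$.

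3. *Partial observation.* Suppose $G$ has bounded degree, and the vertices that are not $\kappa_0$-observable form components of size at most $c$. Let $U$ be the union of the components that meet $A_j$. Let $W$ consist of $A_j\setminus U$ and the outer boundary of $U$. Then $\mathbb P(\sigma_{A_j}=\tau\,|\,\sigma_{V\setminus U})$ is a function $\pi_\tau(\sigma_W)$, and
$$g_{j,\tau}(z)=\sum_{w\in[q]^W}\pi_\tau(w)\prod_{v\in W}g_{v,w_v}(z_v)$$
satisfies $\mathbb E[g_{j,\tau}(Z)|\sigma]=\pi_\tau(\sigma_W)$. So Assumption 4.2 holds with $R=c+1$, bounded $\kappa$ and $\psi\equiv0$, at every temperature.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, there is $C=C(q,k,D,b)$ such that for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$d_H(\mu_Z,\nu_Z)\le C\Lambda\,\epsilon\sqrt{n\log(e/\alpha)}.$$
*If there are no data, then $d_H(\mu,\nu)\le C\Lambda\,\epsilon\sqrt n$.*

When every vertex is observable, the graph is not needed.

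**Theorem 4.2.** *Let the prior be arbitrary, let every vertex be $\kappa$-observable, and let $\alpha\in(0,1)$.*

1. *For any $H$ of the form (2.5), with probability at least $1-\alpha$,*
$$d_H^2(\mu_Z,\nu_Z)\le\mathcal R(\nu_Z\|\mu_Z)\le 32k^4(6\kappa)^{2k}\|H\|_*^2\log(e/\alpha).$$
2. *If each $\bar K_z$ is reversible with respect to $\nu_z$, then with probability at least $1-\alpha$,*
$$d_H(\mu_Z,\nu_Z)\le C\kappa^k\,\epsilon\sqrt{n\log(e/\alpha)},$$
*where $C=C(k,b)$. Under Assumption 4.1 this holds without reversibility, with $C=C(q,k,D,b)$.*

In part 1, and in the reversible case of part 2, the blocks may be all $k$-subsets of $V$. Part 1 concerns only the two measures, so it applies to any algorithm that targets $\nu_z$.

**Theorem 4.3.** *Suppose that $f$ is Markov on a graph of maximum degree $\Delta$, that Assumption 4.1 holds, and that $p_v(y|s)\ge b'$ for all $v,y,s$. If $K_z$ is the Gibbs sampler for $\nu_z$, then*
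$$\mathbb E\,d_H^2(\mu_Z,\nu_Z)\ge 2\big(1-e^{-cn\epsilon^2}\big)$$
*for some $c=c(k,D,\Delta,b,b')>0$.*

**Remark 4.1.** In the setting of the first comment, the choice $L=1$ in (4.1) already recovers (1.2), with $f_0=\sqrt N$ now proved instead of assumed. Using all scales removes $f_0$ in the cases of the second comment. In place of the local perturbation bound of [12], we ask that $k$, $D$ and $b^{-1}$ stay bounded.

When Theorem 4.3 and either upper bound apply with uniform constants, integrating over $\alpha$ gives
$$\mathbb E\,d_H^2(\mu_Z,\nu_Z)\asymp\min(1,n\epsilon^2).$$
So the stationary error tends to zero in probability if and only if $\epsilon=o(n^{-1/2})$.

The upper bounds rest on four lemmas. The first reduces the problem to estimating $H$ from the data. The next two construct estimators, and the last bounds $H$ in terms of $\epsilon$.

### 4.1 From Estimation to Stability

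**Lemma 4.1.** *Suppose that $\|H(\sigma,Z)-\hat H(Z)\|_{sg}\le s$ for some function $\hat H$. Then there is a function $T$ with $\mathbb Ee^{T(Z)}\le e$ such that*
$$\mathcal R(\nu_z\|\mu_z)\le32s^2\,T(z)\quad\text{for all }z.$$
*In particular, $\mathcal R(\nu_Z\|\mu_Z)\le32s^2\log(e/\alpha)$ with probability at least $1-\alpha$.*

*Proof.* If $s=0$ then $\nu_z=\mu_z$, so assume $s>0$. Given $Z$, draw $\sigma'\sim\mu_Z$ independently of $\sigma$. Then $(\sigma',Z)$ has the same law as $(\sigma,Z)$. By the triangle inequality,
$$W=H(\sigma,Z)-H(\sigma',Z)$$
satisfies $\|W\|_{sg}\le2s$. Put $M(z)=\mathbb E[e^{W^2/(16s^2)}\,|\,Z=z]\ge1$. By (2.2), $\mathbb EM(Z)\le\sqrt2$.

Jensen's inequality for $x\mapsto x^{-2}$ gives
$$e^{\mathcal R(\nu_z\|\mu_z)}=\frac{\mu_z(e^{2H})}{\mu_z(e^H)^2}\le\mu_z(e^{2H})\,\mu_z(e^{-2H})=\mathbb E[e^{2W}|Z=z].$$
Let $\theta=32s^2$, and suppose first that $\theta\le1$. Since $W$ is symmetric given $Z$,
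$$\mathbb E[e^{2W}|Z=z]=\mathbb E[\cosh 2W|Z=z]\le\mathbb E[e^{2W^2}|Z=z]\le M(z)^\theta.$$
If $\theta>1$, then $2W\le W^2/(16s^2)+16s^2$ gives $\mathbb E[e^{2W}|Z=z]\le e^{\theta/2}M(z)$.

In both cases $\mathcal R(\nu_z\|\mu_z)\le\theta T(z)$ with $T=\frac12+\log M$, and $\mathbb Ee^{T(Z)}\le\sqrt{2e}\le e$. The last claim is Markov's inequality. ∎

**Remark 4.2.** If the data have some other law $P^*$, the variational formula for relative entropy gives $\mathbb E_{P^*}T\le1+\mathrm{KL}(P^*\|\mathcal L(Z))$. So the squared upper bounds also hold in $P^*$-expectation, with this quantity in place of $\log(e/\alpha)$.

### 4.2 An Estimator for Sparse Errors

**Lemma 4.2.** *Under Assumption 4.2, if $|h_j|\le c_j$ for each $j$, then there is a function $\hat H$ with*
$$\|H(\sigma,Z)-\hat H(Z)\|_{sg}\le\Lambda\Big(\sum_jc_j^2\Big)^{1/2}.$$

*Proof.* Define
$$\bar h_j(\tau)=\mathbb E[h_j\,|\,\sigma_{A_j}=\tau],\qquad \hat h_j=\sum_\tau\bar h_j(\tau)g_{j,\tau},\qquad U_j=h_j-\hat h_j,$$
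and set $\hat H=\sum_j(\hat h_j+\mathbb EU_j)$. The variable $U_j$ depends only on $\xi$ in $B_R(A_j)$, and $|U_j|\le(1+\kappa)c_j$.

For $r\ge R$, let $U_{j,r}$ be the conditional expectation of $U_j$ given $\xi$ outside $B_r(A_j)$. Let $U_{j,\infty}=\mathbb EU_j$. By the Markov property, $U_{j,r}$ depends only on $\xi$ in $B_{r+1}(A_j)$. Given the spins outside the ball, the data outside are independent of everything inside. Hence
$$U_{j,r}=\sum_\tau\bar h_j(\tau)\,\mathbb E\big[\mathbf 1_{\{\sigma_{A_j}=\tau\}}-g_{j,\tau}(Z)\,\big|\,\sigma_{V\setminus B_r(A_j)}\big],$$
and so $|U_{j,r}|\le c_j\psi(r)$.

Fix scales as in (4.1). Put $X_{j,0}=U_j-U_{j,r_0}$ and $X_{j,l}=U_{j,r_{l-1}}-U_{j,r_l}$ for $l\geq 1$, so that
$$H-\hat H=\sum_{l=0}^L\sum_jX_{j,l}.$$
Let $a_0=1+\kappa$ and $a_l=\psi(r_{l-1})$. For $l<L$, the variable $X_{j,l}$ is a function of $\xi$ in $B_{r_l}(A_j)$, bounded by $a_lc_j$, minus its conditional mean given $\xi$ outside that ball.

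Fix $l<L$. Greedily colour the blocks with $N(r_l)$ colours so that blocks of the same colour are at distance at least $2r_l$. For a colour class $J$, the balls $B_{r_l}(A_j)$, $j\in J$, are disjoint and not adjacent. Given $\xi$ outside their union, the $X_{j,l}$, $j\in J$, are therefore independent and centred, and each lies in an interval of length $2a_lc_j$. By (2.1),
$$\Big\|\sum_{j\in J}X_{j,l}\Big\|_{sg}\le a_l\Big(\sum_{j\in J}c_j^2\Big)^{1/2}.$$
For $l=L$ the same bound holds with $N(\infty)=\Gamma$ singleton classes. Summing over the classes and using Cauchy–Schwarz,
$$\Big\|\sum_jX_{j,l}\Big\|_{sg}\le a_l\sqrt{N(r_l)}\Big(\sum_jc_j^2\Big)^{1/2}.$$
Sum over $l$ and take the infimum over the scales, noting that $\hat H$ does not depend on them. ∎

### 4.3 An Estimator for Dense Errors

When a vertex lies in many blocks, colouring loses a power of $n$. We instead express the estimation error through sums of conditionally independent terms, using polynomial extrapolation.

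**Lemma 4.3.** *If every vertex is $\kappa$-observable, then for any prior there is a function $\hat H$ with*
$$\|H(\sigma,Z)-\hat H(Z)\|_{sg}\le k^2(6\kappa)^k\|H\|_*.$$

*Proof.* **Step 1: the estimator.** Define operators acting on the coordinate $\xi_v=(s,y)$ by
$$P_vh(s)=\sum_{y'}p_v(y'|s)h(s,y'),\qquad\nabla_vh(s,y)=h(s,y)-h(1,y),$$
$$\partial_vh(s,y)=\nabla_vh(s,y)-\sum_{s'}g_{v,s'}(y)\,P_v\nabla_vh(s').$$
Operators at different vertices commute. Definition 2.2 gives three properties.

- (a) $\partial_v1=0$, and $(I-\partial_v)h$ does not depend on $s$.
- (b) $P_v\partial_v=0$.
- (c) $\|\partial_vh\|_\infty\le2\kappa\|\nabla_vh\|_\infty$, and $\|(I-t\partial_v)h\|_\infty\le3\kappa\|h\|_\infty$ for $t\in[0,1]$.

For the last bound, $I-\partial_v$ has norm at most $1+2\kappa$, and $I-t\partial_v$ is a convex combination of it and $I$.

By (a), $\hat H=\prod_v(I-\partial_v)H$ is a function of $z$ alone. Differentiating $\prod_v(I-t\partial_v)H$ in $t$ gives
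$$H-\hat H=\int_0^1Y_t\,dt,\qquad Y_t=\sum_v\partial_v\prod_{u\ne v}(I-t\partial_u)H. \tag{4.2}$$

**Step 2: decoupled sums.** For $J\subset V$, let
$$Y_{t,J}=\sum_{v\in J}\partial_v\prod_{u\in J\setminus\{v\}}P_u\prod_{u\notin J}(I-t\partial_u)H.$$
We claim that
$$\|Y_{t,J}\|_{sg}\le2\kappa(6\kappa)^{k-1}\|H\|_*. \tag{4.3}$$
Condition on $\sigma$ and on $(Z_u)_{u\notin J}$. The term indexed by $v$ is then a function of $Z_v$ alone, and it is centred by (b). So the terms are independent, and it remains to bound their sizes.

Define signed measures by $\lambda_u(h)=P_uh(\sigma_u)$ for $u\in J$ and $\lambda_u(h)=(I-t\partial_u)h(\sigma_u,Z_u)$ for $u\notin J$. Each has total mass $1$ and $\ell^1$ norm at most $3\kappa$. Let $\lambda$ be their product. By (c), the term indexed by $v$ is bounded, for all values of $Z_v$, by $2\kappa|\lambda(F_v)|$. Here
$$F_v(\xi)=H(\xi^{v\to(s_v,y_v)})-H(\xi^{v\to(1,y_v)}),$$
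and $(s_v,y_v)$ is chosen to maximize $|\lambda(F_v)|$. The vector $F=(F_v)_{v\in J}$ has Euclidean norm at most $\|H\|_*$ at every $\xi$. Each $F_v$ is a sum of functions of at most $k-1$ coordinates.

By adding a common positive measure to the two Jordan parts of $\lambda_u$, we can write
$$\lambda_u=\tfrac{1+3\kappa}2\lambda_u^++\tfrac{1-3\kappa}2\lambda_u^-$$
with probability measures $\lambda_u^\pm$. The function
$$x\mapsto\int F\,d\bigotimes_u\big(\tfrac{1+x}2\lambda_u^++\tfrac{1-x}2\lambda_u^-\big)$$
is a polynomial of degree at most $k-1$. On $[-1,1]$ it is an average of values of $F$, so its norm there is at most $\|H\|_*$. Applying (2.4) at $x=3\kappa$ gives $|\lambda(F)|_2\le(6\kappa)^{k-1}\|H\|_*$. Now (2.1) proves (4.3).

**Step 3: recovering $Y_t$.** Average over a random set $J$ that contains each vertex independently with probability $p$:
$$\Phi(p)=\sum_Jp^{|J|}(1-p)^{n-|J|}Y_{t,J}=p\sum_v\partial_v\prod_{u\ne v}\big(pP_u+(1-p)(I-t\partial_u)\big)H.$$
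The operator $\partial_v$ annihilates $h_j$ unless $v\in A_j$, and the factor at $u$ fixes $h_j$ unless $u\in A_j$. So $\Phi$ is a polynomial of degree at most $k$ whose coefficients are centred random variables. Also $\Phi'(0)=Y_t$.

By the triangle inequality, $\Phi$ satisfies the bound (4.3) on $[0,1]$. Therefore (2.3) gives
$$\|Y_t\|_{sg}\le4k^2\kappa(6\kappa)^{k-1}\|H\|_*\le k^2(6\kappa)^k\|H\|_*.$$
The lemma follows from (4.2). ∎

### 4.4 From Kernels to Factors

**Lemma 4.4.** *Suppose that $\epsilon\le\frac12\sqrt{b/n}$.*

1. *Under Assumption 4.1, $\|H\|_*^2\le Cn\epsilon^2$ with $C=C(q,k,D,b)$. Moreover, after subtracting a function of $z$, the function $H$ has a representation (2.5) with $\sum_j\|h_j\|_\infty^2\le Cn\epsilon^2$.*
2. *If each $\bar K_z$ is reversible with respect to $\nu_z$, then $\|H\|_*\le16k^2\epsilon\sqrt{n/b}$.*

*Proof.* We omit $z$ while it is held fixed. For $\sigma\sim\eta$ we have $|\sqrt{\bar K}-\sqrt Q|\le\epsilon\le\frac12\sqrt Q$ at $(\sigma,\eta)$. Hence
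$$\tfrac14Q(\sigma,\eta)\le\bar K(\sigma,\eta)\le\tfrac94Q(\sigma,\eta). \tag{4.4}$$

**Part 1.** We first bound the increments of $H$ on average. For $x,y,w>0$, two uses of $\log t\le t-1$ give
$$y\log w=y\log\frac{xw}y+y\log\frac yx\le x(w-1)+\frac{(y-x)^2}x.$$
Take $x=Q(\sigma,\eta)$, $y=\bar K(\sigma,\eta)$ and $w=e^{(H(\eta)-H(\sigma))/2}$. Multiply by $\nu(\sigma)$ and sum over ordered pairs $\sigma\sim\eta$. The left side sums to zero, because $\bar K$ preserves $\nu$ and makes only single-site moves. By (4.4), $(y-x)^2/x\le\frac{25}4(\sqrt y-\sqrt x)^2$. Reversibility of $Q$ gives $\sum\nu Qw^2=\sum\nu Q$. Therefore
$$\sum_{\sigma\sim\eta}\nu(\sigma)Q(\sigma,\eta)(w-1)^2=2\sum_{\sigma\sim\eta}\nu(\sigma)Q(\sigma,\eta)(1-w)\le13\epsilon^2. \tag{4.5}$$

Next we pass from averages to maxima. Let $O_v$ be the union of the blocks containing $v$, so that $|O_v|\le\bar k:=kD$. Let $\tau,\tau'$ be patterns on $O_v$ that differ at one vertex. The stationary flows into and out of $\{\sigma_{O_v}=\tau\}$ are equal, so (4.4) gives
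$$\frac b{4n}\,\nu(\sigma_{O_v}=\tau')\le\frac{9\bar k}{4n}\,\nu(\sigma_{O_v}=\tau).$$
Some pattern has probability at least $q^{-\bar k}$. Hence every pattern has probability at least $\theta=(b/(9q\bar k))^{\bar k}$.

Let $\omega_v(z)$ be the largest increase in $H(\cdot,z)$ caused by changing the spin at $v$. This increase occurs whenever $\sigma_{O_v}$ equals a certain pattern and a certain new spin is chosen. For such moves, $w-1\ge\omega_v(z)/2$. So (4.5) yields
$$\sum_v\omega_v(z)^2\le\frac{52\,n\epsilon^2}{b\theta}\qquad\text{for every }z.$$
Put $\omega_v=\max_z\omega_v(z)$. The quantity $\omega_v(z)$ depends only on $z_{O_v}$, and $O_v$ meets $O_u$ for at most $\bar k^2$ vertices $u$, counting $v$. So $V$ splits into $\bar k^2$ classes within which the sets $O_v$ are disjoint. On each class, a single $z$ attains all the maxima. Thus
$$\|H\|_*^2\le\sum_v\omega_v^2\le\frac{52\,\bar k^2\,n\epsilon^2}{b\theta}. \tag{4.6}$$

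Finally we choose the representation. Replace $H$ by $H(\sigma,z)-H(\mathbf 1,z)$, where $\mathbf 1$ is the configuration with all spins equal to $1$. This preserves the form (2.5), the measures $\nu_z$ and the numbers $\omega_v$. Fix a point $\xi^0=(\mathbf 1,z^0)$ and put
$$H_S(\xi)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}H(\xi_{S'},\xi^0_{V\setminus S'}).$$
By Möbius inversion, $H=\sum_SH_S$. The term $H_S$ depends only on $\xi_S$, and it vanishes unless $S$ lies in a block. Since $H(\mathbf 1,\cdot)=0$, each summand of $H_S$ has absolute value at most $\sum_{v\in S}\omega_v$.

Assign each such $S$ to one block containing it, and let $h_j$ be the sum of the terms assigned to $A_j$. Then $\|h_j\|_\infty\le4^k\sum_{v\in A_j}\omega_v$, so $\sum_j\|h_j\|_\infty^2\le16^kkD\sum_v\omega_v^2$. Together with (4.6), this proves part 1.

**Part 2.** For $\sigma\sim\eta$, let $e_z(\sigma,\eta)=\log(\bar K_z(\sigma,\eta)/Q_z(\sigma,\eta))$. By (4.4), $|e_z|\le4|\sqrt{\bar K_z/Q_z}-1|$. Hence, for all $\sigma$ and $z$,
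$$\sum_{\eta:\,\eta\sim\sigma}e_z(\sigma,\eta)^2\le16n\epsilon^2/b. \tag{4.7}$$
Detailed balance for the two kernels gives
$$H(\eta,z)-H(\sigma,z)=e_z(\sigma,\eta)-e_z(\eta,\sigma). \tag{4.8}$$

Fix $\xi$ and, for each $v$, values $s_v\ne s_v'$ and $y_v$. Give the vertices independent labels $0,1,2$ with probabilities $1-p,\,p/2,\,p/2$. Let $\zeta_v$ equal $\xi_v$, $(s_v,y_v)$ or $(s_v',y_v)$ according to the label.

If $v$ has a nonzero label, let $e_v$ be the value of $e$ on the move from $\zeta$ that exchanges $s_v$ and $s_v'$, using the data part of $\zeta$. Set $X_v=0$, $e_v$ or $-e_v$ for labels $0$, $1$ or $2$ respectively. By (4.7), $|X|_2\le4\epsilon\sqrt{n/b}$. By (4.8), the mean of $X_v$ over the labels is
$$\Phi_v(p)=\frac p2\,\mathbb E_{\text{labels}}\big[H(\zeta^{v\to(s_v',y_v)})-H(\zeta^{v\to(s_v,y_v)})\big].$$
This is a polynomial in $p$ of degree at most $k$, and
$$2\Phi_v'(0)=H(\xi^{v\to(s_v',y_v)})-H(\xi^{v\to(s_v,y_v)}).$$
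Apply (2.3) to the vector $(\Phi_v)_v$, and maximize over $\xi$ and the triples $(s_v,s_v',y_v)$. ∎

### 4.5 Proofs of the Theorems

*Proof of Theorems 4.1 and 4.2.* Part 1 of Theorem 4.2 follows from Lemmas 4.3 and 4.1.

For the bounds in terms of $\epsilon$, we may assume $\epsilon\le\frac12\sqrt{b/n}$. Otherwise they hold for large $C$, since $d_H\le\sqrt2$ and $\Lambda,\kappa\ge1$. Part 2 of Theorem 4.2 then follows from part 1 and Lemma 4.4. For Theorem 4.1, apply Lemma 4.2 to the representation given by Lemma 4.4, and then apply Lemma 4.1. Without data the distance is not random, and we let $\alpha\to1$. ∎

*Proof of Theorem 4.3.* Add an edge between any two vertices that share a block. The new graph has degree at most $\Delta'=\Delta+kD$, and both $\mu_z$ and $\nu_z$ are Markov on it.

Let $d_v(\xi)$ be the Hellinger distance between their single-site conditional laws at $v$. It depends only on $\xi$ in the closed neighbourhood of $v$. Let $\bar d_v=\max_\xi d_v(\xi)$. By convexity, $n\epsilon^2\le\sum_v\bar d_v^2$. Greedy colouring then gives a set $J$ of vertices with disjoint closed neighbourhoods such that
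$$\sum_{v\in J}\bar d_v^2\ge\frac{n\epsilon^2}{\Delta'^2+1}.$$
Under both measures, the spins in $J$ are independent given the others. So $a(z)=1-\frac12d_H^2(\mu_z,\nu_z)$ satisfies
$$a(z)=\sum_{\sigma_{V\setminus J}}\sqrt{\mu_z(\sigma_{V\setminus J})\,\nu_z(\sigma_{V\setminus J})}\ \prod_{v\in J}\big(1-\tfrac12d_v^2\big).$$
By Cauchy–Schwarz, $a(z)^2\le\mathbb E[\exp(-\sum_{v\in J}d_v^2)\,|\,Z=z]$.

Given the other coordinates, $\xi_u$ takes each of its values with probability at least $bb'$. So, given $\xi$ outside the closed neighbourhood of $v$, the event $d_v=\bar d_v$ has probability at least $\theta=(bb')^{\Delta'+1}$. Conditioning successively, and using $1-e^{-x}\ge x/3$ on $[0,2]$, we get
$$\mathbb E\,a(Z)^2\le\prod_{v\in J}\big(1-\theta(1-e^{-\bar d_v^2})\big)\le\exp\Big(-\frac{\theta\, n\epsilon^2}{3(\Delta'^2+1)}\Big).$$
The theorem follows from $\mathbb E\,d_H^2\ge2-2(\mathbb E\,a(Z)^2)^{1/2}$. ∎

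## 5 Application to Pseudo-marginal Samplers

The pseudo-marginal construction [1], in the form used in [12, Section 5], replaces each log-likelihood $L_v(s;z_v)=\log p_v(z_v|s)$ by an estimate $\hat L_v(s,a_v;z_v)$. The auxiliary variables $a_v$, typically subsamples, have independent reference laws $\pi_v$. The sampler targets
$$\hat\nu_z(\sigma,a)\propto f(\sigma)\prod_v\pi_v(a_v)\,e^{\hat L_v(\sigma_v,a_v;z_v)}.$$
Summing over $a$ gives (2.5) with singleton blocks and
$$h_v(s,z_v)=\log\sum_{a_v}\pi_v(a_v)\exp\big(\hat L_v(s,a_v;z_v)-L_v(s;z_v)\big).$$

**Proposition 5.1.** *Suppose that every vertex is $\kappa$-observable, that $\hat L_v$ has mean $L_v$ under $\pi_v$, and that $|\hat L_v-L_v|\le w$. Then for every prior, with probability at least $1-\alpha$,*
$$d_H(\mu_Z,\nu_Z)\le17\,\kappa\,w^2\sqrt{n\log(e/\alpha)}.$$

*Proof.* Jensen's inequality and Hoeffding's lemma give $0\le h_v\le w^2/2$. Hence $\|H\|_*\le\sqrt n\,w^2/2$. Apply part 1 of Theorem 4.2 with $k=1$. ∎

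So unbiased noise of size $o(n^{-1/4})$ in the log-likelihoods is tolerable, with a constant that does not involve the prior.

### 5.1 Worked Example: Ising Models at All Temperatures

The worked example of [12] is an Ising prior on a binary tree, with repeated observations through the binary channel. Decay of correlations is verified there for $\beta<(\log2)/6$. We keep the observation model and allow any graph and any $\beta$.

Let each vertex have $n_0$ observations, with average $\bar z_v$. Let $n,n_0\to\infty$ with $1-2\delta=c/\sqrt{n_0}$ for a fixed $c>0$. In this regime the data at a vertex are numerous but do not determine its spin.

We first check observability. Put $\gamma=\mathbb E[\operatorname{sign}\bar Z_v\,|\,\sigma_v=1]$. By the central limit theorem, $\gamma$ has a positive limit. The functions $\frac12(1\pm\gamma^{-1}\operatorname{sign}\bar z_v)$ show that each vertex is $\gamma^{-1}$-observable.

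Let $a_v$ consist of $m$ indices drawn with replacement, and let $\hat L_v$ be $n_0/m$ times the log-likelihood of the selected observations. Set $\theta=\frac{n_0}{2m}\log\frac{1-\delta}\delta$. Up to terms that do not depend on $s=\pm1$,
$$h_v(s,z_v)=m\log\big(\cosh\theta+s\bar z_v\sinh\theta\big)-m\theta s\bar z_v.$$
For $x\in[0,1]$ we have $x\tanh\theta\le\operatorname{artanh}(x\tanh\theta)\le x\theta$. Also $\theta-\tanh\theta\le\theta^3/3$. Therefore
$$|h_v(1,z_v)-h_v(-1,z_v)|=2m\big|\operatorname{artanh}(\bar z_v\tanh\theta)-\bar z_v\theta\big|\le\tfrac23m\theta^3|\bar z_v|\lesssim\frac{n_0^{3/2}|\bar z_v|}{m^2}.$$

By Hoeffding's inequality, with probability at least $1-2/n$ every vertex satisfies $|\bar Z_v|\le(c+2\sqrt{\log n})/\sqrt{n_0}$. Redefine $h_v$ to be zero when $z_v$ violates this bound. This does not change $\nu_Z$ on the event just described. Part 1 of Theorem 4.2 now gives, with probability at least $1-\alpha-2/n$,
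$$d_H(\mu_Z,\nu_Z)\lesssim\frac{n_0}{m^2}\sqrt{n\log n\,\log(e/\alpha)}.$$
The implied constant depends only on $c$.

So subsamples of size $m\gg n_0^{1/2}(n\log n)^{1/4}$ give vanishing bias, uniformly over graphs and temperatures. This is a statement about the stationary law. The time a given sampler needs to reach that law is a separate question.

## A Appendix

### A.1 Details for Example 3.2

Let $\mathcal B=\{\sigma:\sum_v\sigma_v=0\}$. A configuration in $\mathcal B$ has at least $\gamma n/2$ disagreeing edges, and it differs from each constant configuration at $n/2$ vertices. Its posterior weight is therefore at most $e^{-\beta\gamma n}(\frac{1-\delta}\delta)^{n/2}$ times that of either constant configuration. Since $|\mathcal B|\le2^n$,
$$\mu_z(\mathcal B)\le e^{-cn}\min\{\mu_z(\mathbf 1),\mu_z(-\mathbf 1)\}.$$
One of the sets $\{\sum\sigma_v>0\}$ and $\{\sum\sigma_v<0\}$ has mass at most $\frac12$. It contains a constant configuration and can only be left through $\mathcal B$, so its bottleneck ratio is at most $e^{-cn}$. The spectral gap is at most twice the bottleneck ratio [11, Chapter 13], which proves the claim.

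### A.2 Details for Example 3.3

Split $V$ into $\Gamma$ blocks of size $k$, and let $\Gamma\to\infty$. Draw a uniform sign $\chi$, and then draw the blocks independently from a law $\pi_\chi$. This defines the prior. Let
$$H=\Gamma^{-1}\sum_j\varphi(\sigma_{A_j})$$
for a uniformly bounded function $\varphi$, and let $K_z$ be the Gibbs sampler for $\nu_z$. Changing one spin changes $H$ by $O(\Gamma^{-1})$, so $\epsilon=O(k/n)$.

In each case below, the single-site conditional probabilities of $\pi_\pm$ are bounded below, and hence so is $b$. We check that the posterior law of $H$ converges to the uniform law on $\{\pm1\}$. Since $H$ is bounded, this implies
$$d_H^2(\mu_z,\nu_z)=2-\frac{2\mu_z(e^{H/2})}{\sqrt{\mu_z(e^H)}}\longrightarrow2-\frac{2\cosh(1/2)}{\sqrt{\cosh1}}>0.$$
In the first two cases, the convergence is in probability over $Z$.

**Case 1.** Choose $a\ne0$ with $\sum_sa_s\,p(\cdot|s)=0$. Then $\sum_sa_s=0$. Scale $a$ so that $\pi_\pm(s)=q^{-1}\pm a_s$ is positive, and put $\varphi(s)=a_s/|a|_2^2$. The data are independent of $\chi$. Also $\pi_\pm(\varphi)=\pm1$, so $\mathbb E(H-\chi)^2\to0$.

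**Case 2.** Take
$$k=\Big\lceil\frac{\log\Gamma}{\log(1/\rho)}\Big\rceil,\qquad\pi_\pm(x)=2^{-k}\Big(1\pm\tfrac12\prod_ix_i\Big),\qquad\varphi(x)=2\prod_ix_i.$$
Again $\mathbb E(H-\chi)^2\to0$. Given $\chi=\pm1$, the data in a block have law $2^{-k}(1\pm\frac12\rho^k\prod_iz_i)$. The two laws of the full data set are therefore at squared Hellinger distance $O(\Gamma\rho^{2k})\to0$. Hence $\mathbb P(\chi=1|Z)\to\frac12$ in probability.

**Case 3.** Let $\pi_\pm$ be the laws on $\{\pm1\}$ with means $\pm\frac12$, and let $\sum_vz_v=0$. By symmetry, $\chi$ is uniform given $Z=z$. Given $\chi$ and $Z=z$, the spins are independent, and their average has mean
$$\frac\chi2\Big(\frac{\frac12+\rho}{1+\rho/2}+\frac{\frac12-\rho}{1-\rho/2}\Big)=\chi\,\bar m,\qquad\bar m=\frac{2(1-\rho^2)}{4-\rho^2}>0.$$
Take $\varphi(s)=s/\bar m$ and apply the law of large numbers.
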